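\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\col}{col}
\newcommand{\rea}{\mathbb{R}}

\title{A Short Proof of State Reconstruction under Interval Excitation\\ for Multimachine Power Systems with Lossy Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the state of the flux-decay model of a lossy multimachine power system can be recovered from the rotor angles, the excitation voltages and the active and reactive powers. The hypotheses are those of Bobtsov, Ortega, Nikolaev and Schiffer (2020): known parameters, bounded input and state, and either of their two excitation conditions. The voltages are recovered in finite time and the speeds exponentially, by an observer whose state and output are bounded. The proof rests on one linear matrix equation, solved in closed form. It needs neither a parameter estimator nor the Riccati analysis of more recent designs. Our voltage observer differs from the original ones, and some change is necessary: under the same hypotheses, the original observers can be unbounded and the asymptotic one can diverge. We also prove a corrected statement for those observers.
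\end{abstract}

\section{Introduction}
\label{sec1}

Monitoring and excitation control of a power system call for generator states that are not measured directly. These are usually estimated with variants of the Kalman filter, see \citep{zhao19}. For the third-order flux-decay model with lossy lines, \citet{BOB} proposed two observers that combine a parameter estimation based observer (PEBO) with dynamic regressor extension and mixing (DREM). Their main result, Propositions 1 and 2 of that paper, concerns bounded trajectories. It asserts that the state is recovered {\em with all signals bounded}: asymptotically if a certain determinant $\Delta$ is not square integrable, and, for the voltages, in finite time if $\Delta$ is sufficiently exciting on an interval.

The argument turns the initial error into a parameter, derives a regression for it, filters and mixes the regression, and runs a gradient estimator. It tacitly uses that the transition matrix $\Phi$ of the voltage dynamics is bounded, which \citet{ORT21} later made a hypothesis. In the same framework, \citet{WAN} weakened the excitation condition to observability. The estimator is replaced by a matrix inversion in \citep{ORT26} and in \citep[Proposition 1]{YI}, both of which assume stable unforced dynamics.

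The closest work, and the simplest argument known to us that does without stability, is the Riccati algebraic observer of \citet[Proposition 2]{YI}. It generates a matrix $P$ and a vector $q=Px$ and reads off the state as $P^\dagger q$. Its proof uses the semidefiniteness of solutions of a Riccati equation, differentiates their largest eigenvalue, applies the comparison lemma, and then compares $P$ with a Gramian through a matrix differential inequality. To keep $P^{-1}$ bounded it adds an eigenvalue-dependent gain and a second comparison argument.

The contribution of this note is a proof from which all these steps are absent. We use the Gramian itself, with an exponential weight whose rate $\lambda$ {\em dominates the dynamics of the plant}. Every estimate is then read from one integral. Under the hypotheses of \citep{BOB}, each sign of $\lambda$ gives an observer.
\begin{enumerate}
\item For large negative $\lambda$ the Gramian is bounded, and the voltages are recovered in finite time. This alone gives the conclusions of both original propositions. The whole proof is Lemmas \ref{lem1} and \ref{lem2} and Proposition \ref{pro1}.
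\item For large positive $\lambda$ the Gramian tends to infinity. This gives an exponentially convergent observer with polynomial equations and no matrix inversion (Proposition \ref{pro2}).
\end{enumerate}

The ingredients are known. Deadbeat reconstruction from the Gramian and its linear differential equation is classical, see \citep{REG}, and so is exponential weighting \citep{AND,BES}. Propagating a Gramian-like matrix together with its product with the state is the method of \citep{RUE,YI}, and our pseudoinverse read-out is that of \citep{YI}. What we add is that a dominant weight makes the Riccati analysis unnecessary, together with the observer of Proposition \ref{pro2}, which we have not seen elsewhere.

We keep the hypotheses and the conclusions of \citep{BOB}, but {\em not its voltage observers}. For those observers the two propositions are false as printed. We give a counterexample, and prove that the propositions hold when $\Phi$ is bounded. In that case, however, $\Delta$ is always square integrable, so the first one is vacuous.

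Section \ref{sec2} fixes the model and the hypotheses, and Section \ref{sec3} contains the proof. Section \ref{sec4}, on which the main result does not depend, treats the original observers. Section \ref{sec5} lists some open questions.

\section{System Model and State Observer Problem Formulation}
\label{sec2}

Generator $i\in\{1,\dots,n\}$ has rotor angle $\delta_i$, speed deviation $\omega_i$ and internal voltage $E_i$. With $E:=\col(E_1,\dots,E_n)$, and likewise for the other signals, equations (1)--(3) of \citep{BOB} read
\begin{equation}
\label{sys}
\dot\delta_i=\omega_i,\qquad
\dot\omega_i=-D_i\omega_i+P_i-d_iP_{ei},\qquad
\dot E=AE+u,
\end{equation}
where $u$ is the scaled excitation voltage. The active and reactive powers are
\begin{equation}
\label{pow}
P_{ei}=E_i\,(SE)_i,\qquad Q_{ei}=E_i\,(TE)_i .
\end{equation}
The matrices $A$, $S$ and $T$ depend on $\delta_{ij}:=\delta_i-\delta_j$. For $j\neq i$ their entries are
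\begin{align*}
A_{ii}&=-a_i, & A_{ij}&=b_iY_{ij}\cos(\delta_{ij}+\alpha_{ij}),\\
S_{ii}&=G_{mii}, & S_{ij}&=Y_{ij}\sin(\delta_{ij}+\alpha_{ij}),\\
T_{ii}&=-B_{mii}, & T_{ij}&=-Y_{ij}\cos(\delta_{ij}+\alpha_{ij}).
\end{align*}
Here $a_i,b_i,d_i,D_i,P_i$ are positive constants, $Y_{ij}$ and $\alpha_{ij}$ describe the line admittances, and $G_{mii}$, $B_{mii}$ are the shunt conductances and susceptances. The losses are arbitrary.

\begin{assum}
\label{ass1}
The parameters are known and $\delta,u,P_e,Q_e$ are measured. Along the trajectory under consideration, $u$, $\omega$ and $E$ are bounded.
\end{assum}

\noindent{\bf Problem Formulation:} Construct a system driven by the measurements whose outputs $\hat E,\hat\omega$ satisfy
\begin{equation}
\label{goal}
\tilde E(t):=\hat E(t)-E(t)\to0,\qquad \tilde\omega(t):=\hat\omega(t)-\omega(t)\to0\qquad (t\to\infty),
\end{equation}
and all of whose signals, that is, its state and its output, are bounded. The initial state of \eqref{sys} is unknown.

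\medskip
To state the excitation conditions, let $\Phi(s,t)$ be the transition matrix of $\dot x=A(t)x$, and write $\Phi(t):=\Phi(t,0)$. Fix a proper, stable $n\times n$ transfer matrix $F$ and set
\begin{equation}
\label{del}
C:=\diag(P_e)\,T-\diag(Q_e)\,S,\qquad \Psi:=F(p)[C\Phi],\qquad \Delta:=\det\Psi,
\end{equation}
where $p:=d/dt$. Filters start at rest, which is the exact form of the convention in \citep{BOB} of dropping their transients. The two propositions of that paper assume, respectively,
\begin{itemize}
\item[(H1)] $\Delta\notin\mathcal L_2$;
\item[(H2)] $\int_0^{t_c}\Delta^2(s)\,ds\geq-\frac1\gamma\ln(1-\mu)$ for some $t_c>0$, where $\gamma>0$ and $\mu\in(0,1)$ are given.
\end{itemize}
Each implies the following condition, and under (H2) we may take $t_*\leq t_c$.

\begin{assum}
\label{ass2}
$\Delta(t_*)\neq0$ for some $t_*>0$.
\end{assum}

\section{Main Result}
\label{sec3}

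We first record what is needed from the model, then introduce the weighted Gramian, and finally read off the observers. They do not compute $\Phi$, $\Psi$ or $\Delta$, and they do not use $t_*$.

\subsection{Two properties of the voltage dynamics}

Norms are Euclidean. Define the known constant
\[
L:=\Big(\sum_i a_i^2+\sum_i\sum_{j\neq i}b_i^2Y_{ij}^2\Big)^{1/2}.
\]

\begin{lem}
\label{lem1}
Under Assumption \ref{ass1}, the measured matrices $A$ and $C$ are continuous and bounded, and
\[
CE=0,\qquad \|\Phi(s,t)\|\leq e^{L|t-s|}.
\]
\end{lem}

\begin{proof}
Both matrices are continuous functions of $(\delta,E)$, periodic in the angles. As observed in \citep{BOB}, \eqref{pow} gives $(CE)_i=P_{ei}(TE)_i-Q_{ei}(SE)_i=0$. The bound follows from $\|A\|\leq L$ by Gronwall's inequality.
\end{proof}

\subsection{A linear equation for the voltages}

For $\lambda\in\rea$ consider the linear dynamic extension
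\begin{equation}
\label{ext}
\begin{aligned}
\dot W&=(\lambda I-A^\top)W-WA+C^\top C, & W(0)&=0,\\
\dot z&=(\lambda I-A^\top)z+Wu, & z(0)&=0.
\end{aligned}
\end{equation}

\begin{lem}
\label{lem2}
Under Assumption \ref{ass1}, $z=WE$ and
\begin{equation}
\label{gram}
W(t)=\int_0^t e^{\lambda(t-s)}\,\Phi^\top(s,t)C^\top(s)C(s)\Phi(s,t)\,ds\ \geq0 .
\end{equation}
If Assumption \ref{ass2} also holds, then $W(t)>0$ for all $t\geq t_*$.
\end{lem}

\begin{proof}
The integral solves the first equation of \eqref{ext}, because $\partial_t\Phi(s,t)=-\Phi(s,t)A(t)$. The product $WE$ solves the second, because $\dot E=AE+u$ and $CE=0$. Both vanish at $t=0$, so the two identities follow by uniqueness.

Let $t\geq t_*$ and $v^\top W(t)v=0$, and put $v_0:=\Phi(0,t)v$. By \eqref{gram}, $C\Phi v_0$ vanishes on $[0,t]$, and hence so does its filtered version $\Psi v_0$. Since $\Psi(t_*)$ is invertible, $v_0=0$ and $v=0$.
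\end{proof}

\subsection{Proposed state observers}

For the speeds we retain the observer of \citep{BOB},
\begin{equation}
\label{spe}
\dot\xi_{\omega i}=-(D_i+k_i)\hat\omega_i+P_i-d_iP_{ei},\qquad \hat\omega_i=\xi_{\omega i}+k_i\delta_i,
\end{equation}
with any initial condition. Any $k_i\geq0$ may be used if $\delta_i$ is measured as a bounded real variable. If it is measured or bounded only modulo $2\pi$, we take $k_i=0$.

\begin{prop}
\label{pro1}
Let the system \eqref{sys}, \eqref{pow} satisfy Assumptions \ref{ass1} and \ref{ass2}, and fix $\lambda<-2L$. The observer formed by \eqref{ext}, \eqref{spe} and
\[
\hat E=W^\dagger z,
\]
where $\dagger$ denotes the Moore--Penrose pseudoinverse, has bounded state and output. Moreover, $\tilde\omega\to0$ exponentially and
\[
\tilde E(t)=0,\qquad \forall t\geq t_* .
\]
In particular, \eqref{goal} holds under (H1), and $\tilde E(t)=0$ for all $t\geq t_c$ under (H2).
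\end{prop}

\begin{proof}
By \eqref{gram} and Lemma \ref{lem1}, $\|W\|\leq\sup_t\|C(t)\|^2/(|\lambda|-2L)$, so $W$ and $z=WE$ are bounded. The estimate $\hat E=W^\dagger WE$ is the orthogonal projection of $E$ onto the range of $W$. Hence $|\hat E|\leq|E|$ at all times, and $\hat E=E$ for $t\geq t_*$ by Lemma \ref{lem2}. Finally, \eqref{sys} and \eqref{spe} give $\dot{\tilde\omega}_i=-(D_i+k_i)\tilde\omega_i$. Thus $\tilde\omega$ decays exponentially, and $\hat\omega$ and $\xi_\omega$ are bounded.
\end{proof}

This proves the main result. The read-out above solves a linear system that may become ill conditioned, and we do not claim that $W^\dagger$ is bounded. Reversing the sign of $\lambda$ removes the inversion altogether.

\begin{prop}
\label{pro2}
Let the system \eqref{sys}, \eqref{pow} satisfy Assumptions \ref{ass1} and \ref{ass2}. Fix $\lambda>2L$ and put $K:=A+A^\top+C^\top C-\lambda I$. The solution of
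\begin{equation}
\label{pol}
\begin{aligned}
\dot R&=AR+RA^\top-\lambda R-RKR, & R(0)&=I,\\
\dot{\hat E}&=(A-RK)\hat E+(I-R)u, & \hat E(0)&=0,
\end{aligned}
\end{equation}
exists for all $t\geq0$ and satisfies
\[
0<R\leq I,\qquad |\hat E|\leq|E|,\qquad \tilde E(t)=O\big(e^{-(\lambda-2L)t}\big).
\]
Moreover, on $[t_*,\infty)$ the matrix $(I-R)^{-1}$ exists and is bounded, and $E=(I-R)^{-1}\hat E$.
\end{prop}

\begin{proof}
Let $W,z$ solve \eqref{ext}. The matrix $N:=I+W\geq I$ obeys $\dot N=(\lambda I-A^\top)N-NA+K$. Differentiating $N^{-1}$ and $N^{-1}z$ shows that they solve \eqref{pol}. By uniqueness and Lemma \ref{lem2},
\[
R=(I+W)^{-1},\qquad \hat E=RWE=(I-R)E,
\]
which gives the first two bounds. Let $m>0$ be the least eigenvalue of $W(t_*)$. For $t\geq t_*$, keeping only $s\leq t_*$ in \eqref{gram} and using Lemma \ref{lem1}, we get
\[
W(t)\geq e^{\lambda(t-t_*)}\Phi^\top(t_*,t)W(t_*)\Phi(t_*,t)\geq m\,e^{(\lambda-2L)(t-t_*)}I .
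\]
The remaining claims follow from $\tilde E=-RE$ and $(I-R)^{-1}=I+W^{-1}$.
\end{proof}

We add two remarks.

\begin{itemize}
\item[(R1)] Convergence is global in the initial state of the power system. The states of \eqref{ext} and \eqref{pol} must be initialized as indicated, like the transition matrix in \citep{BOB}. As in that paper, the model and the measurements are exact, and no robustness is claimed.
\item[(R2)] Assumption \ref{ass2} served only to exclude a vector $v_0\neq0$ with $C\Phi v_0=0$ on $[0,t_*]$. Both propositions therefore hold if it is replaced by observability of $(A,C)$ on that interval. The identity $CE=0$ is no obstacle to observability, because $E$ solves the forced equation.
\end{itemize}

\section{The Original Observers and a Two-Machine Example}
\label{sec4}

\subsection{A corrected statement}

The voltage observers of \citep{BOB} integrate $\dot\Phi=A\Phi$, the filter in \eqref{del}, and
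\[
\dot\xi=A\xi+u,\qquad \mathcal Y:=\adj\{\Psi\}\,F(p)[C\xi],\qquad
\dot{\hat\theta}_i=-\gamma_i\Delta(\Delta\hat\theta_i-\mathcal Y_i),\quad\gamma_i>0 .
\]
The asymptotic and the finite-time estimates are
\[
\hat E^{\rm a}:=\xi-\Phi\hat\theta,\qquad
\hat E^{\rm f}:=\xi-\Phi\,\frac{\hat\theta-w_c\hat\theta(0)}{1-w_c}.
\]
In the second one, $\gamma_i=\gamma$, $w(t):=\exp(-\gamma\int_0^t\Delta^2)$ and $w_c:=\min\{w,1-\mu\}$.

\begin{prop}
\label{pro3}
Under Assumption \ref{ass1} the following statements hold.
\begin{itemize}
\item[(i)] (H2) implies $\hat E^{\rm f}(t)=E(t)$ for all $t\geq t_c$.
\item[(ii)] The signals of either observer are all bounded if and only if $\Phi(t)$ is bounded. In that case (H1) implies $\hat E^{\rm a}-E\to0$.
\item[(iii)] If $\Phi(t)$ is bounded, then $\Delta$ decays exponentially, so (H1) fails.
\end{itemize}
\end{prop}

\begin{proof}
For (i) and (ii) we condense the original argument. With $\theta:=\xi(0)-E(0)$ we have $\xi=E+\Phi\theta$. Hence $C\xi=C\Phi\theta$, $\mathcal Y=\Delta\theta$ and
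\begin{equation}
\label{err}
\hat\theta_i-\theta_i=e^{-\gamma_i\int_0^t\Delta^2}\big(\hat\theta_i(0)-\theta_i\big),\qquad
\hat E^{\rm a}-E=-\Phi(\hat\theta-\theta).
\end{equation}
This gives (ii), since $F$ is stable and $\Phi$ is itself part of the observer state. For equal gains, \eqref{err} says that $\hat\theta-w\hat\theta(0)=(1-w)\theta$. Under (H2), $w_c=w$ for $t\geq t_c$, which gives (i).

For (iii), let $F$ have feedthrough $F_\infty$ and convolution kernel $h(t)=O(e^{-\sigma t})$, with $\sigma>0$. By Liouville's formula, $\det\Phi(t)=e^{-at}$, where $a:=\sum_ia_i\in(0,nL]$. Put $\epsilon:=a/(nL+\sigma)<1$ and split the convolution defining $\Psi$ at $(1-\epsilon)t$. Since $C\Phi$ is bounded,
\[
\Psi(t)=X(t)\Phi(t)+O(e^{-\sigma\epsilon t}),\qquad
X(t):=F_\infty C(t)+\int_{(1-\epsilon)t}^t h(t-s)C(s)\Phi(s,t)\,ds .
\]
By Lemma \ref{lem1}, $X(t)=O(e^{L\epsilon t})$. Now $\Psi$ is bounded and the determinant is Lipschitz on bounded sets, so
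\[
\Delta(t)=O\big(e^{(nL\epsilon-a)t}\big)+O(e^{-\sigma\epsilon t})=O(e^{-\sigma\epsilon t}).\qedhere
\]
\end{proof}

\subsection{The example}

It remains to show that (H1) can occur, in which case $\Phi$ is unbounded. The following parameters are admissible in the model, although they are not meant to be realistic. Take $n=2$ and
\begin{gather*}
a_i=b_i=d_i=D_i=1,\qquad B_{mii}=0,\qquad Y_{12}=Y_{21}=2,\qquad \alpha_{12}=\alpha_{21}=0,\\
G_{m11}=P_1=400,\qquad G_{m22}=1,\qquad P_2=4,\qquad u=\col(5,4).
\end{gather*}
Appendix \ref{app} shows that $E$ and $\omega$ are bounded along {\em every} trajectory. With angles in $[0,2\pi)$, as in \citep{BOB}, the standing boundedness assumption of that paper is therefore met.

The point $\delta=\col(\pi,0)$, $\omega=0$, $E=\col(1,2)$ is an equilibrium, at which
\[
P_e=\begin{bmatrix}400\\4\end{bmatrix},\quad
Q_e=\begin{bmatrix}4\\4\end{bmatrix},\quad
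A=\begin{bmatrix}-1&-2\\-2&-1\end{bmatrix},\quad
C=\begin{bmatrix}-1600&800\\8&-4\end{bmatrix}.
\]
The eigenvalues of $A$ are $1$ and $-3$, with eigenvectors $\col(1,-1)$ and $\col(1,1)$. Thus $\Phi$ is unbounded, and the first row of $C\Phi$ is $400\,[\,-3e^t-e^{-3t},\ \ 3e^t-e^{-3t}\,]$. With a multiple of the filter used in the simulations of \citep{BOB}, we obtain
\[
F(p)=\frac1{400}\begin{bmatrix}1&0\\ \frac1{p+1}&0\end{bmatrix},\qquad \Delta(t)=3(1-e^{-2t})^2 .
\]
So (H1) holds, and (H2) holds for large $t_c$, yet both original observers are unbounded for every choice of gains. If moreover $\gamma_1=\gamma_2=\gamma<1/9$ and $\xi(0)=\hat\theta(0)=0$, then \eqref{err} yields
\[
\begin{bmatrix}1&-1\end{bmatrix}(\hat E^{\rm a}-E)=e^{\,t-\gamma\int_0^t\Delta^2}\geq e^{(1-9\gamma)t}\to\infty .
\]
On the same trajectory, the observer of Proposition \ref{pro1} is bounded and returns $E$ exactly for every $t>0$.

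\section{Concluding Remarks and Future Research}
\label{sec5}

For a lossy multimachine system with known parameters and bounded input and state, either excitation condition of \citep{BOB} allows the state to be reconstructed by an observer with bounded signals. The proof reduces to the identity $z=WE$ and the integral \eqref{gram}. Two questions are left open.
\begin{itemize}
\item How do the observers behave under noise and parameter errors? The one in Proposition \ref{pro1} forgets old data quickly, whereas the one in Proposition \ref{pro2} tends to an open-loop copy of the plant.
\item For which networks and operating regimes is the pair $(A,C)$ observable?
\end{itemize}

\appendix
\section{Boundedness of the Trajectories in the Example}
\label{app}

We use van der Corput's lemma \citep[Chapter VIII, \S1.2]{STE}: if $\phi$ and $g$ are smooth and real on an interval and $|\phi''|\geq\rho>0$ there, then $|\int g\cos\phi|\leq c\rho^{-1/2}(\sup|g|+\int|g'|)$, where $c$ is an absolute constant.

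Since $\|A\|\leq3$ and $|u|<7$, all solutions exist for $t\geq0$. Put $\phi:=\delta_1-\delta_2$ and, where $E\neq0$, $v:=E/|E|$. Then
\begin{align}
\tfrac{d}{dt}\ln|E|&\leq-1+4v_1v_2\cos\phi+7/|E|,\label{log}\\
\ddot\phi+\dot\phi&=396-|E|^2\,(400v_1^2-v_2^2+4v_1v_2\sin\phi).\label{swi}
\end{align}
Suppose that $|E|\geq r$ on $J=[t_0,t_0+\frac1{40}]$, where $r\geq40$. On $J$ we have $|\dot v|\leq|\dot E|/|E|\leq4$, so $v_1$ varies by at most $\frac1{10}$. Hence one of two cases occurs.
\begin{itemize}
\item $|v_1|\leq\frac15$ throughout $J$. Then the right side of \eqref{log} is at most $-\frac15+\frac7r<0$.
\item $|v_1|\geq\frac1{10}$ throughout $J$. Then the bracket in \eqref{swi} is at least $1$. In the variable $s:=e^{t_0-t}\in[e^{-1/40},1]$ we have $\ddot\phi+\dot\phi=s^2\phi_{ss}$, so $|\phi_{ss}|\geq r^2-396$. The function $g:=v_1v_2/s$ and its derivative are bounded by absolute constants. The lemma gives $\int_Jv_1v_2\cos\phi\,dt=O(1/r)$, so the increment of $\ln|E|$ over $J$ is at most $-\frac1{40}+O(1/r)$.
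\end{itemize}
Fix $r$ so large that the increment is negative in both cases. Any bounded interval on which $|E|\geq r$ splits into intervals of length $\frac1{40}$ and a shorter remainder, on which $\ln|E|$ grows by at most $\frac1{10}$. Therefore $|E(t)|\leq e^{1/10}\max\{r,|E(0)|\}$ for all $t\geq0$. It follows that $P_e$ is bounded, and then so is $\omega$, by \eqref{sys}.

\end{document}
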